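# A Short Complexity Analysis of an Interior-point Algorithm for CQP Based on a Hyperbolic-Logarithmic Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound of Chalekh and Djeffal for convex quadratic programming, for every value $p\ge4$ of their kernel parameter and a strictly feasible, well-centred starting point. The number of outer iterations is rounded up to an integer. The proof treats an inner iteration as a perturbed gradient step and applies Taylor's formula. It needs no eligibility conditions, third derivatives or inverse functions, and it does not need the kernel to be convex. The same argument allows a longer step, for which the constant $\exp(\Theta(p^2))$ in the bound becomes an absolute constant. With that step and $p$ of order $\log n$, the large-update method takes $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for $0<\varepsilon\le n/2$.

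**Keywords** Convex quadratic programming, kernel function, interior-point methods, iteration bound.

**AMS 2010 subject classifications** 90C20, 90C51

## 1. Introduction

The polynomial theory of interior-point methods began with *Karmarkar* [1], and *Monteiro and Adler* [2] developed a primal-dual path-following method for convex quadratic programming (*CQP*). *Peng, Roos and Terlaky* [3] replaced the logarithmic barrier by self-regular functions and obtained the large-update bound $O(\sqrt n\log n\log\frac n\varepsilon)$. *Bai, El Ghami and Roos* [4] then gave the scheme of analysis that is now standard. One checks that the kernel function is *eligible*, which involves its first three derivatives. One then estimates two inverse functions and inserts the estimates into a chain of general lemmas.

Many analyses have followed. In [5], *Amini and Peyghami* gave a simplified analysis for a family of kernels. In [6], *Lesaja and Roos* treated all eligible kernels for $P_*(\kappa)$ linear complementarity problems. In [7], *Guerdouh et al.* studied hyperbolic-logarithmic kernels for linear programming. In [8], *Chalekh and Djeffal* applied the scheme of [4] to *CQP* with the kernel

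$$\psi(t)=t^2-1+\frac{\cosh^p(t^{-1})-\cosh^p(1)}{p\,a\,t^p}-\log t,\qquad a=\tanh(1)\cosh^p(1),\quad p\ge4. \tag{1}$$

Their main result [8, Theorem 3] bounds the number of iterations by

$$\left(4+288a^{p+3}\right)p\,\Psi_0^{\frac{p+4}{2p}}\,\frac{\log(n/\varepsilon)}{\theta}, \tag{2}$$

where $\theta$ is the barrier update parameter and $\Psi_0$ bounds the proximity function after an update. Their derivation has sixteen lemmas and imports ten results from [3, 4].

Our aim is to prove this theorem from four elementary lemmas, importing nothing. For the starting point and step size of [8], we obtain (2) with half the constant and with the last factor rounded up. This implies (2) as printed whenever that factor is at least $\frac12$, in particular for all $\varepsilon\le n/2$. Some rounding is unavoidable when $\varepsilon$ is close to $n$. For a longer explicit step, the same proof gives the bound

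$$216\,p\,\Psi_0^{\frac{p+2}{2p}}\left\lceil\frac{\log(n/\varepsilon)}{\theta}\right\rceil .$$

This second bound yields the large-update complexity announced in [8], which the step size used there cannot attain (Remark 2). Moreover, (1) is not convex for large $p$ (Remark 3), so the general theorems on eligible kernels do not cover all $p\ge4$.

Two ideas come from outside the kernel literature. Viewing a primal-dual step as a perturbed gradient step on a separable potential is the approach of the robust interior-point method of *Cohen, Lee and Song* [9], as presented by *Lee and Vempala* [10, Section 3.1]. Bounding curvature by the size of the gradient to get a local descent inequality is the idea of generalized smoothness; see *Li et al.* [11]. Our contribution is to use these ideas in place of the scheme of [4], together with the inequality of Lemma 1, which makes this possible for (1).

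Section 2 describes the algorithm. Section 3 contains the estimates for the kernel, the complexity analysis and some closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-one vector. Products, quotients and square roots of vectors are taken componentwise.

## 2. Preliminaries

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$. The primal and dual problems are

$$\min\left\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\right\}, \tag{P}$$

$$\max\left\{b^Ty-\tfrac12x^TQx:\ A^Ty+s-Qx=c,\ s\ge0\right\}. \tag{D}$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies both sets of equations and $x,s>0$. Its duality gap is $x^Ts$. It lies on the central path if $xs=\mu e$ for some $\mu>0$. Deviation from this equation is measured by

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\delta(v)=\tfrac12\|\nabla\Psi(v)\|.$$

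**Assumption 1.** A strictly feasible $(x_0,y_0,s_0)$ with $\Psi(\sqrt{x_0s_0})\le\tau$ is given, where $\tau\ge1$ is the threshold of the algorithm, and $\mu_0=1$.

**Assumption 2.** The matrix $A$ has rank $m$.

The normalization $x_0=s_0=e$, $\mu_0=1$ adopted in [8] satisfies Assumption 1.

The search direction associated with $\psi$ solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{3}$$

Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. As usual for *CQP*, $\mu\,d_x^Td_s=\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. Hence

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2\le4\delta^2. \tag{4}$$

For the homogeneous system, the same computation gives $\Delta x=\Delta s=0$, and then $\Delta y=0$ by Assumption 2. So (3) has exactly one solution.

A step of size $\alpha$ preserves the linear equations and leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. When these vectors are positive, the new scaled vector is

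$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{5}$$

```
INPUT: ε > 0, τ ≥ 1, 0 < θ < 1, and (x0, y0, s0) as in Assumption 1.
(x, y, s) := (x0, y0, s0);  μ := 1
WHILE nμ ≥ ε DO                                (outer iteration)
    μ := (1 − θ)μ;  v := sqrt(xs/μ)
    WHILE Ψ(v) > τ DO                          (inner iteration)
        solve (3) and choose a step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);  v := sqrt(xs/μ)
    END
END
```

Figure 1. THE INTERIOR-POINT ALGORITHM FOR *CQP*.

The complexity of the algorithm is its total number of inner iterations.

## 3. The kernel function and its properties

Fix $p\ge4$. For $u>0$ define

$$C(u)=\frac{(1+u\tanh u)\cosh^pu-\cosh^p1}{a},\qquad E(u)=u^{p+3}C(u),\qquad L=3p+6.$$

Writing $u=1/t$ and differentiating (1), we get

$$\psi'(t)=2t-u-u^{p+1}C(u), \tag{6}$$

$$\psi''(t)=2+u^2+(p+1)u^{p+2}C(u)+u^{p+3}C'(u). \tag{7}$$

Note that $C(1)=E(1)=1$ and $\psi(1)=\psi'(1)=0$. The work with hyperbolic functions is confined to the next lemma.

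**Lemma 1**
If $u>0$ and $w\ge\max\{1,u\}$, then
$$0<C'(u)\le(2p+2)\,C(w).$$

*Proof*
We have
$$aC'(u)=\Big((p+1+pu\tanh u)\tanh u+\frac{u}{\cosh^2u}\Big)\cosh^pu>0.$$
Since $u\le\sinh u\cosh u$, the fraction is at most $\tanh u$. Therefore
$$aC'(u)\le(p+2+pu)\tanh u\cosh^pu\le(2p+2)\,w\tanh w\cosh^pw\le(2p+2)\,aC(w).\qquad\square$$

In particular, $C$ is increasing. For $w\ge1$ we thus have $C(w)\ge1$, and

$$\psi''(t)\le L\,E(w)\quad\text{for all }t\ge1/w,\qquad\qquad (\log E)'(w)\le L. \tag{8}$$

Indeed, the four terms of (7) are at most $2$, $1$, $p+1$ and $2p+2$ times $E(w)$, respectively. Also $(\log E)'(w)=(p+3)/w+C'(w)/C(w)\le3p+5$.

The estimates in the next two lemmas have the customary form (compare [4] and [8, Lemmas 3 and 6]). We prove them without assuming that $\psi$ is convex.

**Lemma 2**
The function $\psi$ is decreasing on $(0,1]$, and

$$\psi(t)\le\min\left\{t^2-1,\ \tfrac L2(t-1)^2\right\},\qquad t\ge1, \tag{9}$$

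$$(t-1)^2\le\psi(t)\le\tfrac14\psi'(t)^2,\qquad t>0. \tag{10}$$

*Proof*
For $t\ge1$, the last two terms of (1) are nonpositive, and $\psi''(t)\le L$ by (8) with $w=1$. This gives (9).

By (6),
$$\psi'(t)-2(t-1)=(1-u)+\left(1-u^{p+1}C(u)\right).$$
Both brackets on the right have the sign of $t-1$. So $\psi'$ has that sign too, and $\psi(t)-(t-1)^2$ attains its minimum value $0$ at $t=1$.

For the upper bound in (10), suppose first that $C(1/t)\ge0$. Then $C\ge0$ between $1$ and $1/t$, so $\psi''\ge2$ between $1$ and $t$ by (7). The function $(\psi')^2-4\psi$ vanishes at $1$ and has derivative $2\psi'(\psi''-2)$, so it does not decrease as we move from $1$ to $t$.

If instead $C(1/t)<0$, then $t>1$ and $\psi'(t)>2t-1/t>0$. Hence $\psi'(t)^2>4(t^2-1)\ge4\psi(t)$ by (9). $\square$

Summing (10) over the coordinates gives

$$\|v-e\|^2\le\Psi(v)\le\delta(v)^2. \tag{11}$$

We can now bound the effect of a $\mu$-update.

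**Lemma 3**
Let $0<\theta<1$ and $\beta=1/\sqrt{1-\theta}$. If $\Psi(v)\le\tau$, then

$$\Psi(\beta v)\le\frac1{1-\theta}\min\left\{\theta n+2\sqrt{n\tau}+\tau,\ \ \frac L2\left(\theta\sqrt n+\sqrt\tau\right)^2\right\}. \tag{12}$$

*Proof*
Put $q_i=\sqrt{\psi(v_i)}$ and $z=\beta(e+q)$. Then $\|q\|\le\sqrt\tau$, and $\beta v_i\le z_i$ by (10). Let $\chi(t)$ denote the right-hand side of (9), which is increasing for $t\ge1$.

If $\beta v_i\ge1$, then $\psi(\beta v_i)\le\chi(\beta v_i)\le\chi(z_i)$. Otherwise, $\psi(\beta v_i)\le\psi(v_i)=q_i^2\le(z_i-1)^2\le\chi(z_i)$. Summing over $i$,
$$\Psi(\beta v)\le\min\left\{\|z\|^2-n,\ \tfrac L2\|z-e\|^2\right\}.$$
Finally, $\|z\|\le\beta(\sqrt n+\sqrt\tau)$, and $\|z-e\|\le\beta(\theta\sqrt n+\sqrt\tau)$ because $\beta-1\le\beta\theta$. $\square$

**Remark 1**
From now on, $\Psi_0$ is any upper bound for the values of $\Psi$ immediately after the $\mu$-updates. The right-hand side of (12) is one such bound, and it is no larger than either bound of [8, Lemma 6]. For $\theta$ bounded away from $1$, it gives:

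- $\Psi_0=O(p)$ for small updates, where $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$;
- $\Psi_0=O(n)$ for large updates, where $\tau=O(n)$ and $\theta=\Theta(1)$.

### 3.1. Complexity analysis

We consider the default step size $\alpha^\star$ of [8, (48)] and a second step size $\hat\alpha$:

$$\alpha^\star=\frac1{2+4a^{p+3}(p+1)(4\delta+2)^{1+4/p}},\qquad \hat\alpha=\frac1{144\,p\,\delta^{1+2/p}}. \tag{13}$$

An inner iteration starts with $\Psi(v)>\tau\ge1$, so $\delta\ge1$ by (11). Since $a=\sinh(1)\cosh^{p-1}(1)>3$, we have $1/\alpha^\star\ge16a^{p+3}p\,\delta^{1+4/p}\ge1/\hat\alpha$. Thus $\alpha^\star\le\hat\alpha$, and the following lemma covers both steps.

**Lemma 4**
Let $(x,y,s)$ be strictly feasible with $\delta\ge1$, and let $0<\alpha\le\hat\alpha$. Then the new iterate is strictly feasible, and
$$\Psi(v_+)\le\Psi(v)-\tfrac43\,\alpha\delta^2.$$

*Proof*
Put $U=\max\{1,1/v_1,\dots,1/v_n\}$ and $\Lambda=L\delta U^2$.

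*The gradient controls $U$.* If $U>1$, then $1/U$ is a coordinate of $v$, and (6) gives
$$U^{p+1}C(U)=-\psi'(1/U)+2/U-U\le2\delta+1\le3\delta.$$
The bound $U^{p+1}C(U)\le3\delta$ also holds if $U=1$. It implies $U^2\le(3\delta)^{2/p}\le2\delta^{2/p}$. As $16L\le72p$, we obtain

$$L\,E(U)\le3\Lambda,\qquad \alpha\Lambda\le\tfrac1{16}. \tag{14}$$

*The curvature along the step is at most $4\Lambda$.* Put $r_i=\max\{|d_{x,i}|,|d_{s,i}|\}$ and $\eta=1/(8L)$. By (4), $\|r\|\le2\delta$, so $\alpha r_i\le\eta/U^2$ by (14). Hence both $v_i+\alpha d_{x,i}$ and $v_i+\alpha d_{s,i}$ are at least
$$\frac1U-\frac\eta{U^2}\ \ge\ \frac1{U+2\eta}\ >0.$$
This proves strict feasibility. By (5), $v_{+,i}$ lies between these two numbers. So $v_{+,i}\ge1/(U+2\eta)$, and $h=v_+-v$ satisfies

$$|h_i|\le\alpha r_i. \tag{15}$$

For $t$ between $v_i$ and $v_{+,i}$, (8) and (14) now give

$$\psi''(t)\le L\,E(U+2\eta)\le\exp(\tfrac14)\,L\,E(U)\le4\Lambda. \tag{16}$$

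*The step is almost a gradient step.* By (4) and (5), $(v_i+h_i)^2=v_i^2-\alpha v_i\psi'(v_i)+\alpha^2d_{x,i}d_{s,i}$. Equivalently,

$$h_i=-\frac\alpha2\,\psi'(v_i)+\frac{\alpha^2d_{x,i}d_{s,i}-h_i^2}{2v_i}. \tag{17}$$

By (15), the last fraction has absolute value at most $U\alpha^2r_i^2$. Also $|\psi'(v_i)|\,U\le2\delta U\le\Lambda/9$, because $L\ge18$. Taylor's formula and (16) yield
$$\psi(v_i+h_i)-\psi(v_i)\le\psi'(v_i)h_i+2\Lambda h_i^2\le-\frac\alpha2\,\psi'(v_i)^2+\frac{19}9\,\Lambda\alpha^2r_i^2.$$
Summing over $i$ and using $\|r\|^2\le4\delta^2$ and $\alpha\Lambda\le\frac1{16}$, we conclude that
$$\Psi(v_+)-\Psi(v)\le\left(-2+\tfrac{19}{36}\right)\alpha\delta^2\le-\tfrac43\,\alpha\delta^2.\qquad\square$$

It remains to count the iterations. The counting argument is the standard one of [3, Proposition 1.3.2], and we include it in full.

**Theorem 1**
Let $p\ge4$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$, and let Assumptions 1 and 2 hold. Put $N=\left\lceil\theta^{-1}\log(n/\varepsilon)\right\rceil$. The total number of inner iterations of the algorithm is at most

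$$\left(2+144a^{p+3}\right)p\,\Psi_0^{\frac{p+4}{2p}}\,N\qquad\text{with the step size }\alpha^\star, \tag{18}$$

$$216\,p\,\Psi_0^{\frac{p+2}{2p}}\,N\qquad\text{with the step size }\hat\alpha. \tag{19}$$

In both cases the output is strictly feasible and satisfies $n\mu<\varepsilon$, $\Psi(v)\le\tau$ and $x^Ts<\big(1+\sqrt{\tau/n}\big)^2\varepsilon$.

*Proof*
Suppose that the step sizes satisfy $1/(\Gamma\delta^{2\nu})\le\alpha\le\hat\alpha$ for some constants $\Gamma>0$ and $\nu\in[\frac12,1]$. By Lemma 4 and (11), an inner iteration lowers $\Psi$ by at least
$$\frac4{3\Gamma}\,\delta^{2-2\nu}\ge\frac4{3\Gamma}\,\Psi(v)^{1-\nu}.$$
By concavity of $t\mapsto t^\nu$,
$$\Psi(v_+)^\nu\le\Psi(v)^\nu+\nu\Psi(v)^{\nu-1}\big(\Psi(v_+)-\Psi(v)\big)\le\Psi(v)^\nu-\frac{4\nu}{3\Gamma}.$$
Since $\Psi\ge0$, each outer iteration contains at most $\frac{3\Gamma}{4\nu}\Psi_0^\nu$ inner iterations. There are at most $N$ outer iterations, because $n(1-\theta)^N<n\exp(-\theta N)\le\varepsilon$.

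For $\hat\alpha$, take $\nu=\frac{p+2}{2p}$ and $\Gamma=144p$. Then $\frac{3\Gamma}{4\nu}\le216p$, which proves (19).

For $\alpha^\star$, the inequality $4\delta+2\le6\delta$ lets us take $\nu=\frac{p+4}{2p}$ and $\Gamma=2+4a^{p+3}(p+1)36^\nu$. The inequality $36^\nu\le36\nu$ holds at $\nu=\frac12$ and $\nu=1$, and hence between them by convexity. So
$$\frac{3\Gamma}{4\nu}\le3+108a^{p+3}(p+1)\le\left(2+144a^{p+3}\right)p,$$
which proves (18).

At termination, $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. By (11), $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt\tau)^2$, which gives the bound on the gap. $\square$

Since $\lceil\xi\rceil\le2\xi$ for $\xi\ge\frac12$, the bound (18) implies (2) whenever $\log(n/\varepsilon)\ge\theta/2$.

For $\varepsilon\le n/2$ and $\theta$ bounded away from $1$, (19) and Remark 1 give Table 1. The implied constants do not depend on $p$, and both entries are at least as strong as those of [8, Table 1].

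| Kernel and step size | Small-update method | Large-update method |
|---|---|---|
| $\psi$ with $p\ge4$, step $\hat\alpha$ | $O\left(p^{\frac{3p+2}{2p}}\sqrt n\log\frac n\varepsilon\right)$ | $O\left(p\,n^{\frac{p+2}{2p}}\log\frac n\varepsilon\right)$ |

Table 1. ITERATION BOUNDS FOR SMALL AND LARGE UPDATES.

For fixed $p$, the small-update bound is $O(\sqrt n\log\frac n\varepsilon)$, and by (18) this also holds with $\alpha^\star$. For $p=\max\{4,\frac12\log n-1\}$ we have $n^{1/p}\le\exp(\frac52)$, so the large-update bound with $\hat\alpha$ is $O(\sqrt n\log n\log\frac n\varepsilon)$.

### 3.2. Concluding remarks and future research

The analysis rests on the one-variable inequality of Lemma 1 and the identity (17). The following two remarks are not used in the proof. They explain where our statements differ from those of [8].

**Remark 2** (step size and rounding)
Take $x_0=s_0=e$, $\tau=n$ and $\theta=\frac89$. The first update gives $v=3e$. By (11), the inner loop cannot stop before $\|v-e\|\le\sqrt n$, so $v$ must travel a distance of at least $\sqrt n$. By (15), a step of size $\alpha^\star$ moves $v$ by at most $2\alpha^\star\delta\le a^{-(p+3)}$. At least $a^{p+3}\sqrt n$ such steps are therefore needed.

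Since $a^{p+3}=\exp(\Theta(p^2))$, this number is superpolynomial in $n$ when $p$ is of order $\log n$. For such $p$, the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ requires a longer step than $\alpha^\star$. The example also shows that (2) cannot hold without rounding for all $\varepsilon<n$: it tends to $0$ as $\varepsilon\uparrow n$, while the first outer iteration is still performed.

**Remark 3** (convexity)
Let $T=\tanh1$ and $t=\exp(2/p)$, and let $p\to\infty$. Then $u^p=\exp(-2)$ and $\cosh^pu/\cosh^p1\to\exp(-2T)$. By (6) and (7), $\psi'(t)$ stays bounded, while
$$\frac{\psi''(t)}p\ \longrightarrow\ \frac{\exp(-2)}{T}\left((1+T)^2\exp(-2T)-1\right)<0.$$
So for large $p$, both conditions $\psi''>0$ and $t\psi''+\psi'>0$ used in [8] fail at this point.

The derivative printed in [8, (12)] is $2t-u^{p+1}(1+C(u))$, which differs from (6). It belongs to the variant of (1) with $(t^{-p}-1)/p$ in place of $-\log t$. Our proof covers that variant as well. One takes $L=4p+6$, splits the cases in Lemma 2 by the sign of $1+C(1/t)$, and uses $16L\le88p$ in Lemma 4. The constants $144$ in $\hat\alpha$ and $216$ in (19) become $176$ and $264$, and (18) is unchanged.

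A natural next question is whether a matrix version of (17) gives an equally short analysis for convex quadratic semidefinite optimization.
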